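# A Sharp Smoothness Threshold for Learning Counterfactually Invariant Predictors under a Random Noise Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactually invariant predictor is conditionally independent of the intervened attribute, but the converse fails in general. For a random model of the exogenous noise, we determine the smoothness at which the converse starts to hold. The noise lives on a $d$-dimensional torus and is independent of the attribute and the adjustment variables. Its density is a smooth function plus an arbitrarily small Gaussian field of regularity $\beta$. Under overlap, the threshold is almost surely

$$\alpha^*=\max\Big\{d,\ \beta+\frac{d+1}{2}\Big\}.$$

If the mechanisms and the predictor are of class $C^\alpha$ with $\alpha>\alpha^*$, conditional independence implies invariance at the level of individual units. This holds for all such predictors at once and needs neither injectivity nor monotonicity. If $\alpha<\alpha^*$, the attribute and adjustment variables are finite, and the mechanisms are smooth embeddings, then exactly independent $C^\alpha$ predictors are dense among all independent predictors, however far from invariance. For several independent noise sources we prove the positive result at a finite smoothness, which we do not determine sharply. Above the threshold, with finite attribute and adjustment variables and a bounded target, a kernel dependence penalty learns invariant predictors at a polynomial rate.

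## 1 Introduction

Many requirements in machine learning ask a prediction to stay fixed when one cause of its input is changed. A credit score should not have been different had the applicant belonged to another group (Kusner et al., 2017). The predicted sentiment of a review should not have been different had the review concerned another genre (Veitch et al., 2021). Such requirements compare two versions of the same unit, of which the data contain only one.

Practical methods therefore penalize a statistical dependence between the prediction and the attribute. This makes the *distribution* of the prediction insensitive to the attribute. It leaves open whether individual predictions are exchanged between units when the attribute changes. Veitch et al. (2021) regard this gap as a basic restriction of observational data, and Fawkes and Evans (2023) show that no set of independences closes it in the worst case. Yet in the simulations of Quinzan et al. (2022), counterfactual variation falls together with the dependence penalty.

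We ask when the gap is real. To hide an individual effect, a predictor must balance the mass it moves up against the mass it moves down, at every level of the prediction. If the noise density has random fine structure, the predictor has to compensate for that structure at every scale. We find how irregular the predictor must be in order to do so. We first fix the model and then compare our results with earlier ones.

## 2 Problem setting and related work

### 2.1 Preliminaries and terminology

**Definition 2.1 (Causal model).** We observe an attribute $A$, adjustment variables $S$ that are not affected by $A$, a target $Y$, and a feature vector

$$X=g(A,S,U).$$

The exogenous noise $U$ is independent of $(A,S)$ and has density $\nu$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We assume *overlap*: $\mathbb P_{A,S}$ and $\mathbb P_A\otimes\mathbb P_S$ have the same null sets.

The map $g$ is the composition of the structural equations of the features. Neither $g$ nor $\nu$ is known to the learner. In a model without hidden confounding, one can take $S$ to be the non-descendants of $A$ and $U$ to be the noise of its proper descendants. Hidden confounding among those descendants is also allowed.

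**Predictors.** A predictor is a measurable real function $\hat Y=f(A,S,X)$. Its value under the intervention $A\gets a$ is

$$\hat Y_a=F_{a,S}(U),\qquad F_{a,s}(u):=f(a,s,g(a,s,u)).$$

We call the predictor $C^\alpha$ if every $F_{a,s}$ lies in the Hölder space $C^\alpha(\mathbb T^d)$. For $\alpha\ge1$, this holds when $f$ and $g$ are $C^\alpha$ in their last arguments. We write $\|\cdot\|_\alpha$ for the Hölder norm, normalized for $\alpha\geq 1$ to dominate the supremum and the Lipschitz constant. We write $F_\#\nu$ for the law of $F(U)$ and $W_1$ for the Wasserstein distance.

**Definition 2.2 (Counterfactual invariance).** A predictor is *counterfactually invariant* (CI) if $\hat Y_a=\hat Y_{a'}$ almost surely. It is *CI with respect to* observed variables $W$ if $\hat Y_a$ and $\hat Y_{a'}$ have the same conditional law given $W$. Both conditions are required for $\mathbb P_A\otimes\mathbb P_A$-almost all $(a,a')$.

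The first notion follows Veitch et al. (2021). It implies the second, which follows Quinzan et al. (2022).

**Random noise densities.** Let $(e_k)_{k\in\mathbb Z^d}$ be the real trigonometric orthonormal basis, and let the $\xi_k$ be independent standard Gaussians. For $\beta>0$, put

$$t=\beta+\frac d2,\qquad G=\sum_{k\ne0}|k|^{-t}\xi_ke_k .$$

Almost surely, this series converges uniformly when ordered by $|k|$, and $G\in C^{\beta'}$ for all $\beta'<\beta$ (Itô and Nisio, 1968; Kahane, 1985).

**Definition 2.3 (Rough density).** Fix a positive $C^\infty$ density $\mu$ and any $\sigma>0$. A *$\beta$-rough density* is $\nu=\mu+\sigma G$, conditioned on the event $\min\nu>0$. This event has positive probability.

The density is drawn once, and all data come from that single population.

**Kernel mean embeddings.** Given kernels for $\hat Y$ and $A$, let $H_f(s)$ be the distance between the mean embeddings of $\mathbb P_{\hat Y,A\mid S=s}$ and of the product of its marginals. This is the Hilbert–Schmidt Conditional Independence Criterion (HSCIC). We put $H(f)=\mathbb E\,H_f(S)$. If the product kernel is characteristic, then $H(f)=0$ if and only if $\hat Y\perp\!\!\!\perp A\mid S$ (Park and Muandet, 2020).

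### 2.2 Related work and contributions

Veitch et al. (2021) derive conditional independences that are necessary for CI. Quinzan et al. (2022) give the sufficient condition $\hat Y\perp\!\!\!\perp A\cup W\mid S$ for CI with respect to $W$, under an injectivity assumption, and enforce it with the HSCIC. For a deterministic predictor whose inputs lie in $A\cup W\cup S$, this condition forces $\hat Y$ to be a function of $S$. The weaker condition $\hat Y\perp\!\!\!\perp A\mid S$, which we study, admits every CI predictor.

The closest positive statement is that of Anthis and Veitch (2023). They equate counterfactual fairness with group fairness under the assumption that faithfulness holds for the prediction itself. Faithfulness is typical for a fixed list of variables (Meek, 1995; Boeken et al., 2024). Those results do not cover a variable that is chosen after the distribution, in order to create an independence. Quantile matching, as used in fair regression (Chzhen et al., 2020), makes exactly such a choice.

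Another line of work identifies the counterfactuals of bijective mechanisms. It relies on monotonicity, on optimal transport structure, or on covariates that shift the noise law (Nasr-Esfahany et al., 2023; Ribeiro et al., 2025; Braun et al., 2026). We use none of these conditions. We assume instead that mechanisms are smoother than the noise density. This is related in spirit to the independence of cause and mechanism (Janzing and Schölkopf, 2010). The idea of defeating a whole family of coincidences with one random perturbation goes back at least to Sauer et al. (1991).

**Contributions.** For a rough noise density, we find the critical Hölder exponent at which independence starts to imply CI (Theorem 3.2). Above it, the implication is polynomially stable. Below it, smooth functions with exactly equal laws approximate arbitrary functions with equal laws. We extend the positive half, with a larger exponent, to independent noise sources (Theorem 3.3). For finite $A$ and $S$, we deduce that the optimal risk under an independence constraint switches value at the threshold when the mechanisms are smooth embeddings (Corollary 3.6). We also prove a learning guarantee for the HSCIC penalty (Theorem 3.8).

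## 3 From independence to counterfactual invariance

### 3.1 A sharp criterion for counterfactual invariance

Given $A=a$ and $S=s$, the prediction has law $(F_{a,s})_\#\nu$. Independence says that these laws agree across $a$, and CI says that the functions agree. So the question is whether a function is determined by its law. The following terms describe the two extreme answers.

**Definition 3.1.** A density $\nu$ is *$\alpha$-rigid* if there are $K<\infty$ and $\theta\in(0,1/2]$ such that

$$\|F_0-F_1\|_\infty\le K\,W_1\big((F_0)_\#\nu,(F_1)_\#\nu\big)^\theta\qquad\text{whenever }\|F_0\|_\alpha,\|F_1\|_\alpha\le1. \tag{1}$$

It is *$\alpha$-flexible* if every finite tuple of functions in $L^2(\nu)$ with a common law is an $L^2(\nu)$-limit of tuples of $C^\alpha$ functions with a common law.

By scaling, rigidity implies that any two $C^\alpha$ functions with the same law are equal. Our main result is proved in Appendices A and B.

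**Theorem 3.2 (Sharp threshold).** *Let $\nu$ be a $\beta$-rough density on $\mathbb T^d$, and put*

$$\alpha^*=\max\Big\{d,\ \beta+\frac{d+1}{2}\Big\}.$$

*Almost surely, $\nu$ is $\alpha$-rigid for every $\alpha>\alpha^*$ and $\alpha$-flexible for every $0<\alpha<\alpha^*$. The exponent $\theta$ depends only on $\alpha,\beta,d$, while $K$ depends on $\nu$.*

The two terms of $\alpha^*$ correspond to two ways of hiding an effect. The second term comes from quantile matching. A distribution function gains one derivative by integration, and $(d-1)/2$ more by averaging the field over a level set. The first term comes from degenerate critical points. A function with fewer than $d$ derivatives can have a whole interval of critical values. Small changes near its critical points then move enough mass to repair its law at every level.

In Theorem 3.2 the joint density of the noise is perturbed. If the causal graph prescribes independent noise sources, the perturbation should preserve their independence. Rigidity still holds at a finite smoothness, as we show in Appendix C.

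**Theorem 3.3 (Independent sources).** *Let $\nu=\nu_1\otimes\dots\otimes\nu_p$, where the $\nu_i$ are independently drawn $\beta_i$-rough densities on $\mathbb T^{d_i}$. There is a finite $\bar\alpha$, depending only on the $d_i$ and $\beta_i$, such that $\nu$ is almost surely $\alpha$-rigid for all $\alpha\ge\bar\alpha$.*

**Corollary 3.4.** *In the model of Definition 2.1, suppose that $\nu$ is $\alpha$-rigid. For every $C^\alpha$ predictor and every set $W\supseteq S$ of observed variables, the following are equivalent:*

1. *$\hat Y\perp\!\!\!\perp A\mid S$;*
2. *$\hat Y$ is CI with respect to $W$;*
3. *$\hat Y$ is CI.*

This corollary and the results of Sections 3.2–3.4 are proved in Appendix D.

**Assumptions.** The exceptional null sets in Theorems 3.2 and 3.3 depend on neither $f$ nor $g$. Both may be chosen with full knowledge of $\nu$. In Corollary 3.4, $A$ and $S$ may be discrete, continuous or multivariate. Vector predictions are treated one coordinate at a time. For a classifier, the result applies to its smooth score and not to the thresholded decision.

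The gap in smoothness between mechanism and noise density is a real assumption. One can always reparametrize $U$ to be uniform, but this moves the roughness into $g$. Some gap is unavoidable, as the following deterministic result shows (Appendix B).

**Proposition 3.5.** *Every positive density in $C^\beta(\mathbb T^d)$, with $\beta>0$, is $\alpha$-flexible for all $0<\alpha<\max\{d,\beta+1\}$.*

In particular, a positive $C^\infty$ density is not rigid at any finite smoothness. When $\beta\le(d-1)/2$, rough densities attain the smallest threshold that any positive Hölder density can have.

### 3.2 Prediction on the two sides of the threshold

Let $\mathcal L(f)=\mathbb E(Y-\hat Y)^2$. Write $\mathcal L_{\rm CI}$ for its infimum over all CI predictors, and $\mathcal L_{\rm ind}$ for its infimum over all predictors with $\hat Y\perp\!\!\!\perp A\mid S$. Write $\mathcal L_\alpha$ for its infimum over the $C^\alpha$ predictors that satisfy this independence.

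**Corollary 3.6.** *Let $A$ and $S$ be finite, let $\mathbb EY^2<\infty$, and let each $g(a,s,\cdot)$ be a $C^\infty$ embedding. For almost every $\beta$-rough density,*

$$\mathcal L_\alpha=\begin{cases}\mathcal L_{\rm CI}=\mathbb E\operatorname{var}(Y\mid S,U),&\alpha>\alpha^*,\\ \mathcal L_{\rm ind},&\alpha<\alpha^*.\end{cases}$$

Above the threshold, the observational constraint therefore has the same optimal risk as an oracle that knows the structural equations and imposes CI directly.

For an example, let $A$ be a fair sign, let $S$ be empty, and let $Y=A\,h(U)$ with $h(U)$ standard normal. Then $\mathcal L_{\rm CI}=1$ and $\mathcal L_{\rm ind}=0$. Below the threshold, exactly independent $C^\alpha$ predictors approach $Y$, which changes sign for almost every unit when $A$ is switched. No dependence penalty can exclude these predictors, whatever its weight.

### 3.3 HSCIC as a measure of counterfactual invariance

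Quinzan et al. (2022) measure violations by the variance of counterfactuals,

$$\mathrm{VCF}(f)=\mathbb E_W\operatorname{var}_{a\sim\mathbb P_A}\mathbb E[\hat Y_a\mid W],$$

and use the HSCIC as an observable proxy for it. Rigidity gives an inequality between the two, with only $A$ in the penalty. From now on, the kernel on predictions is $e^{-|y-y'|}$ and the kernel on attributes is $\mathbb 1\{a=a'\}$.

**Corollary 3.7.** *Let $\nu$ be $\alpha$-rigid. Let $A$ be finite, with $\mathbb P(A=a\mid S)$ bounded away from zero. For every $R$ there is $K'<\infty$ such that, for every $W$,*

$$\mathrm{VCF}(f)\le K'H(f)^{2\theta}\qquad\text{whenever }\sup_{a,s}\|F_{a,s}\|_\alpha\le R.$$

### 3.4 Learning counterfactually invariant predictors

Let $\mathcal F$ be a class of predictors with $\|F_{a,s}\|_\alpha\le R$ that contains a constant. If $g$ is $C^\alpha$ and $A,S$ are finite, any Hölder ball of functions of $x$ qualifies for some $R$, so choosing the class requires no knowledge of $g$. Given $n$ independent observations, let $\hat{\mathcal L}$ and $\hat H$ be the plug-in estimates. Let $\hat f_n$ minimize

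$$\hat{\mathcal L}(f)+n^{1/4}\hat H(f) \tag{2}$$

over $\mathcal F$, up to an error $n^{-1/2}$. This is the objective of Quinzan et al. (2022), with $A$ in place of $A\cup W$.

**Theorem 3.8.** *Let $A$ and $S$ be finite and let $Y$ be bounded. Let $\nu$ be $\alpha$-rigid, with $\alpha>d$. Then*

$$\mathcal L(\hat f_n)\le\inf_{f\in\mathcal F,\ f\text{ CI}}\mathcal L(f)+O_P(n^{-1/4}),\qquad \max_{a,a',s}\|\hat F_{a,s}-\hat F_{a',s}\|_\infty=O_P(n^{-\theta/4}),$$

*where $\hat F_{a,s}$ are the functions associated with $\hat f_n$.*

The second bound covers every unit, although no counterfactual is observed or estimated.

## 4 Discussion and future work

For a rough noise density, whether independence implies counterfactual invariance is decided by the exponent $\max\{d,\beta+(d+1)/2\}$. The smoothness of the hypothesis class thus affects the causal meaning of a dependence penalty, as well as its estimation error.

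Several cases remain open. We do not treat the endpoint $\alpha=\alpha^*$. For independent sources, we only know flexibility below $\sum_i d_i$ and rigidity from $\bar\alpha$ on. Our exponent $\theta$ is small and is not claimed to be optimal. Since $K$ depends on the unknown density, (1) does not give a numerical certificate from data. Finally, the proofs use a compact connected noise space and a specific Gaussian perturbation. It would be useful to know which other random densities have the same threshold.

# Appendix

Auxiliary notation is local to each appendix. The positive constants $C$ and $c$ may change from line to line. We estimate probabilities before conditioning on $\min\nu>0$, since conditioning multiplies them by at most a constant. We put

$$\kappa=t+\tfrac12=\beta+\tfrac{d+1}{2},\qquad \|w\|_{H^r}^2=\sum_{k\neq0}|k|^{2r}\langle w,e_k\rangle^2 .$$

Thus $\int\Phi\, G$ is Gaussian with standard deviation $\|\Phi\|_{H^{-t}}$.

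## A Proof of rigidity in Theorem 3.2

### A.1 Overview of the proof techniques

We compare two laws through about $1/h$ test functions of width $h$. For a fixed pair of distinct functions, the resulting statistics fluctuate at scale about $h^\kappa$, and it is exponentially unlikely that all are small. Since $\alpha>d$, this survives a union bound over a net with mesh slightly below $h$. We pass from the net to all pairs by splitting $\nu$ into frequencies. Low frequencies are negligible because $\alpha>\kappa$, and high frequencies are controlled by chaining.

We use two known results. Their constants depend only on $d$ and $\alpha$.

**(T1)** Every subset of the unit ball of $C^\alpha(\mathbb T^d)$ contains an $\eta$-net, in the supremum norm, of log-cardinality at most $C\eta^{-d/\alpha}$ (Kolmogorov and Tikhomirov, 1959). The same then holds for sets of pairs.

**(T2)** Let $\alpha>1$, $\|F\|_\alpha\le1$ and $0<\varepsilon\le1$. Then $\{F(u):|\nabla F(u)|\le\varepsilon\}$ is covered by $C\varepsilon^{-d/\alpha}$ intervals of length $\varepsilon$. This is a special case of the quantitative Sard theorem (Yomdin, 1983; Yomdin and Comte, 2004, Ch. 9).

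Rigidity passes to larger exponents, so it suffices to treat countably many exponents decreasing to $\alpha^*$. Fix a non-integer $\alpha>\alpha^*$. Consider pairs $F=(F_0,F_1)$ in the unit ball with $\Delta:=\|F_0-F_1\|_\infty\in(0,2]$, and let $W_1$ denote the distance between their laws.

If $|F_0-F_1|>3\Delta/4$ everywhere, the difference has constant sign. Comparing means gives $W_1\ge3\Delta/4$, which implies (1). We call the remaining pairs *crossing*.

### A.2 Level sets on which two functions disagree

**Lemma A.1.** *Every crossing pair has an index $a\in\{0,1\}$ and an interval $I$ of length $\Delta/16$ with the following property. For every $y\in I$ and $0<h\le1/4$, there are at least $(\Delta/(32h))^{d-1}$ points, at mutual distance at least $h$, at which $F_a=y$ and $|F_0-F_1|\ge\Delta/2$.*

*Proof.* After exchanging the functions, $F_0-F_1=\Delta$ at some point $p$. Let $p'$ be a nearest point at which $F_0-F_1=3\Delta/4$. On a shortest segment from $p$ to $p'$, the difference is at least $3\Delta/4$. For some $a$, we have $|F_a(p)-F_a(p')|\ge\Delta/8$. Center $I$ at the midpoint of these two values.

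Translate the segment by a vector $z$ orthogonal to it, with $|z|\le\Delta/32$. Both functions are 1-Lipschitz. So on the translate, the difference is at least $\Delta/2$ and $F_a$ takes every value in $I$. A maximal $h$-separated set of such vectors has at least $(\Delta/(32h))^{d-1}$ elements.

Points on different translates are at Euclidean distance at least $h$. Their coordinates differ by at most $1/2+1/8$. Their distance on the torus is therefore at least $\min\{h,3/8\}=h$. ∎

### A.3 The test statistics

Put $\alpha_1=\min\{1,\alpha-1\}$ and $q=1+1/\alpha_1+4\alpha$. Choose $\omega>0$ with $(1+\omega)d/\alpha<1$. Then choose $\tau>0$ so small that

$$\frac{(1+\omega)d}{\alpha}<1-\tau,\quad (d+q)\tau<\min\{\omega,\alpha-\kappa\},\quad (1-4\tau)\alpha>1,\quad(1-4\tau)(\alpha-1)>\tau. \tag{3}$$

For small dyadic $h$, define

$$\varepsilon=h^\tau,\qquad r=h/\varepsilon^4,\qquad N=\lfloor\varepsilon/h\rfloor .$$

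Consider a crossing pair with $\Delta\ge C_1\varepsilon^{1-d/\alpha}$, where $C_1$ is a large constant. By (T2), its interval $I$ contains an interval $J=[j\varepsilon,(j+1)\varepsilon]$, with $j\in\mathbb Z$, such that

$$|\nabla F_b(u)|>\varepsilon\quad\text{whenever }\operatorname{dist}(F_b(u),J)\le\varepsilon,\qquad b=0,1. \tag{4}$$

There are $O(1/\varepsilon)$ possible intervals $J$. Fix one. Let $\mathcal K_J$ be the deterministic set of crossing pairs that satisfy $J\subset I$ and (4).

For such a pair, and any interval $J'$ contained in the $\varepsilon$-neighborhood of $J$,

$$\operatorname{vol}\{F_b\in J'\}\le C\varepsilon^{-1-1/\alpha_1}|J'|. \tag{5}$$

To see this, cut the torus into cubes of side $\ell\asymp\varepsilon^{1/\alpha_1}$ on which the gradient varies by at most $\varepsilon/(2\sqrt d)$. On a cube that meets $\{F_b\in J'\}$, one partial derivative has modulus at least $\varepsilon/(2\sqrt d)$ throughout. By Fubini's theorem, that cube contributes at most $C\ell^{d-1}|J'|/\varepsilon$. Summing over the cubes gives (5).

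Fix an integer $m\ge\alpha/(2\tau)$. Choose $\psi\in C_c^\infty(-1/2,1/2)$ with $\psi(x)=x^m/m!$ on $[-1/4,1/4]$. Then $\varphi:=\psi^{(m)}$ equals 1 on $[-1/4,1/4]$. Let $y_1,\dots,y_N$ be the midpoints of consecutive subintervals of $J$ of length $h$. Define

$$\varphi_i(y)=\varphi\Big(\frac{y-y_i}h\Big),\qquad\Phi_i=\varphi_i(F_0)-\varphi_i(F_1),\qquad Z_i(F)=\int\Phi_i\,\nu .$$

**Lemma A.2 (One pair).** *There is $c_0>0$ such that every $F\in\mathcal K_J$ satisfies*

$$\mathbb P\big(|Z(F)|\le c_0\sqrt N\varepsilon^dh^\kappa\big)\le e^{-N}.$$

*Proof.* For each $y_i$, take $M=\lceil(\Delta/(32h))^{d-1}\rceil$ points from Lemma A.1. The balls of radius $h/4$ around these $MN$ points are disjoint. On a ball belonging to $y_i$, we have $|F_a-y_i|\le h/4$ and $F_{1-a}\notin I$. So on that ball $\Phi_j=(-1)^a\mathbb 1\{j=i\}$.

Fix a smooth function $\chi$ of integral one, supported in the ball of radius $1/4$. Let $w_i$ be the sum of the translates of $\chi(\cdot/h)$ to the points belonging to $y_i$. Let $\lambda$ be a unit vector with $\sum_i\lambda_i=0$. Then $w=\sum_i\lambda_iw_i$ has mean zero, and

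$$\Big|\Big\langle\sum_j\lambda_j\Phi_j,w\Big\rangle\Big|=Mh^d,\qquad\|w\|_{H^t}\le CM^{1/2}h^{d/2-t}.$$

The norm bound follows from the disjoint supports for integer $t$, and by interpolation in general. By duality, and since $\Delta\geq\varepsilon$, the standard deviation of $\lambda\cdot Z$ is at least

$$cM^{1/2}h^{d/2+t}\ge c\Delta^{(d-1)/2}h^\kappa\ge c\varepsilon^dh^\kappa=:v .$$

The projection of $Z$ onto the hyperplane $\{\sum_i\lambda_i=0\}$ therefore has density at most $(2\pi v^2)^{-(N-1)/2}$. A ball of radius $c'v\sqrt N$ in this hyperplane has volume at most $(Cc'v)^{N-1}$. Taking $c'$ small proves the claim. ∎

### A.4 Low and high frequencies

Write $\nu=\nu^{\rm lo}+\nu^{\rm hi}$, where $\nu^{\rm hi}$ is the part of $\sigma G$ with $|k|>1/r$. Split $Z=Z^{\rm lo}+Z^{\rm hi}$ accordingly. The partial sums of $G$ are almost surely uniformly bounded. By Bernstein's inequality, there is a finite random $B$, independent of $h$, such that $\|D^j\nu^{\rm lo}\|_\infty\le C_jBr^{-j}$ for all $j\geq 0$.

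**Lemma A.3 (Low frequencies).** *Every $F\in\mathcal K_J$ satisfies $|Z^{\rm lo}(F)|\le CB\sqrt N\varepsilon^{-q}h^\alpha$.*

*Proof.* Fix $b$ and $i$. Convolve $F_b$ at scale $r$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lfloor\alpha\rfloor$ vanish. The result $\tilde F$ satisfies

$$\|\tilde F-F_b\|_\infty\le Cr^\alpha,\qquad\|\nabla\tilde F-\nabla F_b\|_\infty\le Cr^{\alpha-1},\qquad\|D^j\tilde F\|_\infty\le C_jr^{1-j}\quad(j\ge1).$$

By (3), for small $h$ the first two bounds are at most $h$ and $\varepsilon/2$, respectively. The difference $\varphi_i(F_b)-\varphi_i(\tilde F)$ is bounded by $Cr^\alpha/h$, and it vanishes unless $|F_b-y_i|\le2h$. By (5), its integral against $\nu^{\rm lo}$ has modulus at most $CB\varepsilon^{-q}h^\alpha$.

On the set $\{|\tilde F-y_i|\le h/2\}$ we have $|\nabla\tilde F|\ge\varepsilon/2$. There the vector field $V=\nabla\tilde F/|\nabla\tilde F|^2$ satisfies $|D^jV|\le C_j\varepsilon^{-1}(\varepsilon r)^{-j}$. Put $\mathcal Dw=\operatorname{div}(wV)$. Since $V\cdot\nabla\tilde F=1$, integrating by parts $m$ times gives

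$$\int\varphi_i(\tilde F)\,\nu^{\rm lo}=(-h)^m\int\psi\Big(\frac{\tilde F-y_i}{h}\Big)\mathcal D^m\nu^{\rm lo}.$$

The right side has modulus at most $CB(h/(\varepsilon^2r))^m=CB\varepsilon^{2m}\le CBh^\alpha$. Each coordinate of $Z^{\rm lo}$ is thus at most $CB\varepsilon^{-q}h^\alpha$ in modulus. ∎

**Lemma A.4 (High frequencies).** *Let $F,F'\in\mathcal K_J$ be at supremum distance at most $\eta\le h$. For all $x>0$,*

$$\mathbb P\Big(|Z^{\rm hi}(F)-Z^{\rm hi}(F')|>C\varepsilon^{-q}h^{\kappa-1}\eta\,(\sqrt N+x)\Big)\le e^{-x^2/2}.$$

*Proof.* We have $|\varphi_i(F_b)-\varphi_i(F'_b)|\le C(\eta/h)\mathbb 1\{|F_b-y_i|\le2h\}$. At each point, at most five of these indicators are nonzero. For a unit vector $\lambda$, (5) therefore gives

$$\Big\|\sum_i\lambda_i(\Phi_i-\Phi_i')\Big\|_{L^2}\le C\eta\, h^{-1/2}\varepsilon^{-1-1/\alpha_1},$$

where $\Phi_i'$ belongs to $F'$. The coefficients of $\nu^{\rm hi}$ have standard deviation at most $\sigma r^t\le\sigma h^t\varepsilon^{-4\alpha}$. So the centered Gaussian vector $Z^{\rm hi}(F)-Z^{\rm hi}(F')$ has standard deviation at most $C\varepsilon^{-q}h^{\kappa-1}\eta$ in every direction. Gaussian concentration of its norm finishes the proof. ∎

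### A.5 Conclusion

For $j\geq0$, choose by (T1) a net $\mathcal N_j\subset\mathcal K_J$ of mesh $\eta_j=2^{-j}h^{1+\omega}$. By (3), for small $h$ we have $\log|\mathcal N_j|\le2^jN/2$ for all $j$. Link each element of $\mathcal N_{j+1}$ to an element of $\mathcal N_j$ within distance $\eta_j$.

Apply Lemma A.2 to every element of $\mathcal N_0$. Apply Lemma A.4, with $x=2\sqrt{2^jN}$, to every link at level $j$. The total failure probability is at most

$$e^{-N/2}+\sum_{j\ge0}e^{-2^jN}\le3e^{-N/2}.$$

Outside this event, the increments of $Z^{\rm hi}$ along any chain of links sum to at most

$$C\varepsilon^{-q}h^{\kappa-1}\sqrt N\sum_j2^{j/2}\eta_j\le C\sqrt N\varepsilon^{-q}h^{\kappa+\omega}.$$

Apply Lemma A.3 at both ends of the chain. Every $F\in\bigcup_j\mathcal N_j$ then satisfies

$$|Z(F)|\ge\sqrt Nh^\kappa\big(c_0\varepsilon^d-C\varepsilon^{-q}h^\omega-CB\varepsilon^{-q}h^{\alpha-\kappa}\big).$$

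By continuity, the same holds for every $F\in\mathcal K_J$. By (3), the bracket is at least $c_0\varepsilon^d/2$ once $h$ is small in terms of $B$. Since $|Z_i|\le CW_1/h$, we obtain $W_1\ge ch^{\kappa+1+d\tau}$.

The failure probabilities are summable over $J$ and dyadic $h$. By the Borel–Cantelli lemma, almost surely there is $h_0>0$ such that, for all dyadic $h\le h_0$ and all crossing pairs,

$$\Delta\ge C_1h^{\tau(1-d/\alpha)}\quad\Longrightarrow\quad W_1\ge ch^{\kappa+1+d\tau}.$$

For a given pair, take the largest such $h$ for which the premise holds. This yields (1) with $\theta=\tau(1-d/\alpha)/(\kappa+1+d\tau)$. ∎

## B Proof of flexibility in Theorem 3.2 and of Proposition 3.5

We approximate step functions by sums of radial bumps. Each bump is parametrized by the mass of a ball,

$$M_p(r)=\nu(B(p,r)),\qquad 0<r<1/2,$$

so its law is known exactly. If $M_p$ is $C^\alpha$, this suffices. Otherwise we smooth the bumps and repair the resulting error inside a small spare ball.

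### B.1 Regularity of the mass of a ball

For a positive density in $C^\beta$, polar coordinates show that $M_p$ is locally $C^{\beta+1}$ with positive derivative. A rough density gains more.

**Lemma B.1.** *Let $\nu$ be $\beta$-rough. Almost surely, $M_p$ is locally $C^\alpha$ on $(0,1/2)$ for every rational $p$ and every $\alpha<\kappa$.*

*Proof.* Fix $p$, a non-integer $\alpha<\kappa$, and a compact interval of radii. In terms of a Bessel function,

$$\int_{B(p,r)}e_k=e_k(p)\,(r/|k|)^{d/2}J_{d/2}(2\pi|k|r).$$

The $j$-th derivative of this expression in $r$ is $O(|k|^{j-(d+1)/2})$. Let $X_n(r)$ be the integral over $B(p,r)$ of the part of $G$ with $2^n\le|k|<2^{n+1}$. Then $X_n^{(j)}(r)$ is centered Gaussian with variance at most

$$C2^{nd}\,2^{-2nt}\,2^{n(2j-d-1)}=C2^{2n(j-\kappa)}.$$

Hence $\mathbb E\|X_n\|_{W^{j,q}}\le C2^{n(j-\kappa)}$ for all integers $j\geq0$ and all finite $q\geq 1$. The Gagliardo–Nirenberg inequality on an interval and Hölder's inequality give $\mathbb E\|X_n\|_{C^\alpha}\le C2^{n(\alpha+1/q-\kappa)}$. For large $q$ this is summable. The contribution of $\mu$ is smooth. A countable union over the choices finishes the proof. ∎

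### B.2 Repairing a distribution function

The next lemma uses a nested-cube function of the kind that shows the sharpness of Sard's theorem (Whitney, 1935; Yomdin and Comte, 2004). We combine it with an iteration that smooths the error at each step, an idea due to Nash (1956).

**Lemma B.2.** *Let $d\ge2$, $0<\alpha<d$ and $0<\omega<1$. Let $\nu$ be a positive $C^\omega$ density and let $B$ be an open ball. There are $Q\in C_c^\alpha(B)$ and $\varepsilon_1>0$ with the following property. If $E$ is supported in $[1/4,3/4]$ and $\|E\|_{C^{1+\omega}}\le\varepsilon_1$, then some $Q_E\in C_c^\alpha(B)$ satisfies*

$$\nu(Q_E\le y)=\nu(Q\le y)+E(y)\qquad\text{for all }y.$$

*Proof.* **Step 1: the function $Q$.** Fix $\gamma$ with $1<\gamma<\min\{1+\omega,d/\alpha\}$. Let $b\ge8$ be the $d$-th power of an integer, so large that $b^{1+\omega-\gamma}\ge3$. Put $\ell_k=b^{-k}$ and $\lambda=b^{-\gamma/d}$.

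We work in a small cube inside $B$, rescaled to the unit cube. Its size is chosen last. Since $\lambda<b^{-1/d}$, its interior contains disjoint closed cubes $T_0,\dots,T_{b-1}$ of side $\lambda$, and one more closed cube $T$ disjoint from them. Give $T$ affine coordinates $z=(z_1,z')\in[-3,3]^d$. Choose a smooth $\phi$, compactly supported in the open unit cube, with $\phi=j/b$ on $T_j$ and $\phi=z_1$ on $T$.

Let $\Sigma_j$ be the homothety from the unit cube onto $T_j$. For a word $w=w_1\cdots w_k$, put $\Sigma_w=\Sigma_{w_1}\circ\dots\circ\Sigma_{w_k}$. Define

$$Q=\sum_{k\ge0}\ell_k\sum_{|w|=k}\phi\circ\Sigma_w^{-1}.$$

The terms of generation $k$ have disjoint supports. Their total has $C^\alpha$ norm $O(\ell_k\lambda^{-k\alpha})$, which is summable because $\gamma\alpha<d$. So $Q\in C_c^\alpha(B)$.

The cubes $\Sigma_w(T)$ are pairwise disjoint. On such a cube, with $|w|=k$, we have in the transported coordinates

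$$Q=y_w+\ell_kz_1,\qquad y_w=\sum_{j=1}^kw_jb^{-j}.$$

The numbers $y_w$ run through all multiples of $\ell_k$ in $[0,1)$. On the same cube, the measure $\nu$ equals $c_*\ell_k^\gamma\nu_w(z)\,dz$, with $c_*$ independent of $w$. Given $\varepsilon_0>0$, a sufficiently small initial cube ensures that $\|\nu_w-1\|_{C^\omega}\le\varepsilon_0$ for all $w$.

**Step 2: one local change.** Fix $\chi\in C_c^\infty((-3,3)^{d-1})$ with $0\le\chi\le1$ and $\int\chi=1$. Let $v$ be smooth and supported in $(-1,1)$, with $\|v\|_{C^d}\le1/2$. Define $\zeta_v(z)$ by

$$z_1=\zeta_v+v(\zeta_v)\chi(z').$$

The function $\zeta_v-z_1$ vanishes near the boundary of the cube, and its $C^d$ norm is bounded uniformly in $v$. We may therefore replace $z_1$ by such a function $\zeta_{v_w}$ on every cube $\Sigma_w(T)$. By the estimate of Step 1, the result still lies in $C_c^\alpha(B)$.

We have $\{\zeta_v\le x\}=\{z_1\le x+v(x)\chi(z')\}$. So at $y=y_w+\ell_kx$, one replacement changes the distribution function by $c_*\ell_k^\gamma\,(v_w(x)+e_w(x))$, where

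$$e_w(x)=\int\!\!\int_x^{x+v_w(x)\chi(z')}(\nu_w-1)\,dz_1\,dz'.$$

The support of $e_w$ lies in that of $v_w$. Differentiating once shows that $\|e_w\|_{C^{1+\omega}}\le C\varepsilon_0$.

**Step 3: the iteration.** We treat the generations $k=1,2,\dots$ in turn. Let $c_*E_k$ be the part of $E$ still to be produced before generation $k$, so that $E_1=E/c_*$. Writing $[\cdot]_\omega$ for the Hölder seminorm, we maintain

$$\|E_k\|_\infty\le\eta\ell_k^\gamma,\qquad[E_k']_\omega\le\eta\ell_k^{\gamma-1-\omega},\qquad\operatorname{supp}E_k\subset[1/8,7/8]. \tag{6}$$

Choose $0<\rho\le1/16$ with $\rho^{1+\omega}\le b^{-\gamma}/2$. Let $\tilde E_k$ be the convolution of $E_k$ with a fixed even smooth probability kernel, rescaled to have support in $[-\rho\ell_k,\rho\ell_k]$. Fix $\pi\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\pi(x-n)=1$. For $|w|=k$, set

$$v_w(x)=\ell_k^{-\gamma}\pi(x)\tilde E_k(y_w+\ell_kx).$$

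Then $\|v_w\|_{C^d}\le C_\rho\eta$. We choose $\eta$ so that this is at most $1/2$.

Step $k$ enlarges the support of the error by at most $\rho\ell_k$. All supports therefore stay in $[1/8,7/8]$, where the functions $\pi((y-y_w)/\ell_k)$ sum to one. Consequently,

$$E_{k+1}(y)=E_k(y)-\tilde E_k(y)-\ell_k^\gamma\sum_{|w|=k}e_w\Big(\frac{y-y_w}{\ell_k}\Big).$$

At each $y$, at most two terms of the sum are nonzero. Using the evenness of the kernel, we get

$$\|E_{k+1}\|_\infty\le(\rho^{1+\omega}\eta+C\varepsilon_0)\ell_k^\gamma,\qquad[E_{k+1}']_\omega\le(2\eta+C\varepsilon_0)\ell_k^{\gamma-1-\omega}.$$

Choose $\varepsilon_0$ with $C\varepsilon_0\le\eta b^{-\gamma}/2$. By the choice of $\rho$ and $b$, these estimates give (6) for $k+1$. Finally, choose $\varepsilon_1$ so that (6) holds for $k=1$.

The changes are made on disjoint cubes, so their effects on the distribution function add up. Since $E_k\to0$ uniformly, their total is $E$. ∎

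### B.3 Approximating functions with a common law

Let $h_1,\dots,h_m\in L^2(\nu)$ have a common law. After composing them with one finitely valued function, we may assume that

$$h_a=\sum_{i=1}^nc_i\mathbb 1_{D_{a,i}}.$$

Here the sets $D_{a,i}$ are disjoint for each $a$, and $\nu(D_{a,i})>0$ does not depend on $a$.

Fix a small $\eta>0$. Reserve disjoint closed balls $B_1,\dots,B_n$ of total mass below $\eta$. For each $a$, regularity of $\nu$ and Vitali's covering theorem give finitely many disjoint closed balls that avoid the reserved ones and have the following properties. Their centers are rational and their radii are below $1/2$. They split into $n$ groups whose unions $O_{a,i}$ satisfy $\nu(O_{a,i}\triangle D_{a,i})<2\eta$. By shrinking radii, at a cost of at most $4\eta$ per group, we make $\nu(O_{a,i})=m_i$ independent of $a$.

On a ball with center $p$ and mass $\mathfrak m$, define

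$$P(u)=\min\Big\{1,\ \frac{1-M_p(|u-p|)/\mathfrak m}{\eta}\Big\},$$

and put $P=0$ outside the ball. For $0\le y<1$, the set $\{P>y\}$ is the ball of radius $r(y)=M_p^{-1}(\mathfrak m(1-\eta y))$. Let $P_{a,i}$ be the sum of these functions over the balls of $O_{a,i}$. Then

$$\nu(P_{a,i}>y)=m_i(1-\eta y),\qquad0\le y<1. \tag{7}$$

Fix a smooth nondecreasing $\Theta$ that is 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. For any function $P$, the law of $\Theta(P)$ is determined by the values $\nu(P>y)$ for $y\in[1/3,2/3]$.

**Case 1: the functions $M_p$ are locally $C^\alpha$.** Put $F_a=\sum_ic_i\Theta(P_{a,i})$. This function is $C^\alpha$, because $\Theta$ is constant near 0 and near 1. Its terms have disjoint supports, so by (7) its law does not depend on $a$.

**Case 2: $d\geq2$, $\alpha<d$, and $\nu\in C^{\omega_0}$ for some $\omega_0\in(0,1)$.** Fix $0<\omega<\omega_0$. Each radius function $r$ is $C^{1+\omega_0}$ near $[0,1]$, with negative derivative. Replace it by a mollification $\tilde r$, and define $\tilde P_{a,i}$ through the new level sets. For fine mollification the balls remain disjoint, and $\Theta(\tilde P_{a,i})$ is $C^\infty$.

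As the mollification scale tends to zero, the functions $M_p\circ\tilde r-M_p\circ r$ stay bounded in $C^{1+\omega_0}$ and tend to zero uniformly. By interpolation, they tend to zero in $C^{1+\omega}$. The same holds on $[1/4,3/4]$ for the errors

$$\nu(\tilde P_{a,i}>y)-m_i(1-\eta y).$$

Multiply these errors by a fixed smooth cutoff that is supported in $[1/4,3/4]$ and equals 1 on $[1/3,2/3]$. Call the results $E_{a,i}$. For fine enough mollification, Lemma B.2 applies to them in the interior of $B_i$. It gives functions $Q_i$ and $Q_{a,i}$, with $Q_i$ independent of $a$, such that

$$\nu(\tilde P_{a,i}+Q_{a,i}>y)=m_i(1-\eta y)+\nu(Q_i>y),\qquad y\in[1/3,2/3].$$

So the $C^\alpha$ functions $F_a=\sum_ic_i\Theta(\tilde P_{a,i}+Q_{a,i})$ have a common law.

In both cases $|F_a|\le\max_i|c_i|$, and $F_a=h_a$ outside a set of mass $O(n\eta)$. Letting $\eta\to0$ proves $\alpha$-flexibility.

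For Proposition 3.5, Case 1 covers $\alpha<\beta+1$ and Case 2 covers the remaining $\alpha<d$. For Theorem 3.2, Case 1 covers $\alpha<\kappa$ by Lemma B.1, and Case 2 again covers the rest. ∎

## C Proof of Theorem 3.3

We argue by induction on the number of sources. For the induction to close, we must allow signed combinations of many laws.

For a finite signed measure $D$ on $[-1,1]$, let $\|D\|$ be the supremum of $\langle\varphi,D\rangle=\int\varphi\,dD$ over 1-Lipschitz functions with $|\varphi|\le1$. Fix $\alpha\ge1$. An *$n$-kernel* on a torus is a map

$$K(u)=\sum_{j=1}^nc_j\delta_{F_j(u)},\qquad|c_j|\le1,\quad\|F_j\|_\alpha\le1.$$

It is $n$-Lipschitz for the norm $\|\cdot\|$.

**Lemma C.1.** *Let $n$ be large. Let $K$ be an $n$-kernel with $\|K(u')-K(u)\|\ge1/n$ for some $u,u'$. Then there are points $u_1,\dots,u_n$ such that*

$$\Big\|\sum_lb_lK(u_l)\Big\|\ge n^{-18}\max_l|b_l|\qquad\text{for all }b\in\mathbb R^n.$$

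*Proof.* Put $h=n^{-6}$ and $D=K(u')-K(u)$. For $y\in h\mathbb Z$, let $\Psi_y$ rise linearly from 0 to 1 on the cell $[y,y+h]$ and be constant on both sides. The *tent* at $y$ is $\Psi_{y-h}-\Psi_y$.

The measure $D$ has mass zero and total variation at most $2n$. Interpolating test functions linearly on the grid gives

$$h\sum_y|\langle\Psi_y,D\rangle|\ge\frac1n-2nh\ge\frac1{2n}. \tag{8}$$

Only $O(1/h)$ of the numbers $|\langle\Psi_y,D\rangle|$ are nonzero, and each is at most $n$.

Group the cells into windows of $3n$ consecutive cells. Call a window *active* if there are a tent $\varphi$ supported in it and a point $v$ with $|\langle\varphi,K(v)\rangle|>h^2$.

Divide a shortest path from $u$ to $u'$ into $O(1/h)$ steps of length at most $h$. During one step, each atom visits at most two open cells. Every window therefore has an open cell $(y',y'+h)$ that no atom visits, and $\langle\Psi_{y'},K\rangle$ is constant during that step. For any other cell of the window, $\Psi_y-\Psi_{y'}$ is, up to sign, a sum of at most $3n$ tents supported in the window.

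In an inactive window, each step thus changes $\langle\Psi_y,K\rangle$ by at most $6nh^2$. Inactive windows contribute $O(nh)\le1/(4n)$ in total to (8). An active window contributes at most $3n^2h$. So there are at least $n^3/12$ active windows.

Choose a witness $(\varphi,v)$ for each active window. Join two windows if the tent of one is nonzero at an atom of the witness measure of the other. Each witness measure has at most $n$ atoms, so this graph has average degree at most $2n$. By Turán's theorem, it has an independent set of size at least $n^3/(12(2n+1))\ge n$. Take $n$ of the corresponding witnesses $(\varphi_l,u_l)$. Testing against $h\varphi_l$ gives $\|\sum_jb_jK(u_j)\|\ge h^3|b_l|$ for every $l$. ∎

**Lemma C.2.** *Let $\nu=\mu+\sigma G$ on $\mathbb T^d$. For each $e>0$ there is $e'$, depending only on $e,d,\beta$, such that the following holds for large $n$. Let $M$ be a deterministic $n$-Lipschitz map into signed measures of uniformly bounded total variation. Suppose that there are points $u_1,\dots,u_n$ with $\|\sum_lb_lM(u_l)\|\ge n^{-e}\max_l|b_l|$ for all $b$. Then*

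$$\mathbb P\Big(\Big\|\int M\,\nu\Big\|\le2n^{-e'}\Big)\le \exp(-n).$$

*Proof.* Let $w_l$ be a fixed smooth probability bump, rescaled to radius $\rho=n^{-e-3}$ and centered at $u_l$. For $w=\sum_lb_lw_l$, we have

$$\Big\|\int Mw\Big\|\ge\tfrac12n^{-e}\max_l|b_l|,\qquad\|w\|_{H^t}\le Cn\rho^{-t-d/2}\max_l|b_l|.$$

The functions with $\sum_lb_l=0$ form an $(n-1)$-dimensional subspace $V$ of the Cameron–Martin space of $G$, whose norm is $\|\cdot\|_{H^t}$. Write $G$ as a standard Gaussian vector in $V$ plus an independent remainder, and condition on the remainder.

By the two inequalities, the vectors of $V$ for which the event occurs form a set of diameter at most $Cn^{1+e-e'}\rho^{-t-d/2}$. For suitable $e'$ and large $n$, this is below $1/10$. Such a set has Gaussian measure at most $10^{-(n-1)}\le\exp(-n)$. ∎

*Proof of Theorem 3.3.* We prove the following claim by induction on $p$.

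*There are $\alpha_p$ and an integer $e_p\geq1$ such that, for each $\alpha\ge\alpha_p$, almost surely and for all large $m$, every $m$-kernel on the product of the first $p$ tori satisfies*

$$\sup_u\|K(u)\|\ge1/m\quad\Longrightarrow\quad\Big\|\int K\,\nu\Big\|\ge m^{-e_p}. \tag{9}$$

For $p=0$ the domain is a point, and $e_0=\alpha_0=1$ works. For the inductive step, write $u=(v,w)$, where $v$ is the $p$-th source. Condition on the first $p-1$ densities, which we may assume satisfy the claim. Denote their product by $\nu'$. Put $e=e_{p-1}$ and $n=m^{e+3}$. Let $K$ satisfy the premise of (9).

First suppose that $\|K(v,w)-K(v',w)\|<1/n$ for all $v,v',w$. Choose $v_0$ with $\sup_w\|K(v_0,w)\|\ge1/m$. The induction hypothesis for $K(v_0,\cdot)$ gives

$$\Big\|\int K\nu\Big\|\ge m^{-e}-1/n\ge m^{-e-1}.$$

Otherwise, Lemma C.1 applies to $K(\cdot,w_0)$ for some $w_0$, and gives points $v_1,\dots,v_n$. If $\max_l|b_l|=1$, then $\sum_lb_lK(v_l,\cdot)$ is an $n^{18}$-kernel whose norm at $w_0$ is at least $n^{-18}$. By the induction hypothesis, $M(v)=\int K(v,w)\nu'(w)\,dw$ satisfies

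$$\Big\|\sum_lb_lM(v_l)\Big\|\ge n^{-18e}\max_l|b_l|\qquad\text{for all }b.$$

By Lemma C.2, there is an exponent $e'$, independent of $\alpha$, such that $\|\int K\nu\|>2n^{-e'}$ except with probability at most $\exp(-n)$.

Let $d$ be the total dimension of the $p$ sources. By (T1) and a grid for the coefficients, the $m$-kernels in this second case contain a uniform $n^{-e'}$-net of log-cardinality at most $Cm(mn^{e'})^{d/\alpha}$. We have $m\le n^{1/4}$. So if $\alpha\ge\alpha_p:=\max\{\alpha_{p-1},2d(e'+1)\}$, the log-cardinality is at most $n/2$ for large $m$. A union bound and the Borel–Cantelli lemma give $\|\int K\nu\|\ge n^{-e'}$ for all kernels in this case and all large $m$. This proves (9).

Finally, take $K=\delta_{F_0}-\delta_{F_1}$, which is an $m$-kernel for every $m\ge2$. Here $\sup_u\|K(u)\|=\|F_0-F_1\|_\infty$ and $\|\int K\nu\|\le W_1$. Applying (9) with the smallest admissible $m$ gives (1) with $\theta=\min\{1/2,1/e_p\}$. ∎

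## D Proofs of the results on predictors

*Proof of Corollary 3.4.* Since $U\perp\!\!\!\perp(A,S)$, the measure $(F_{a,s})_\#\nu$ is the law of $\hat Y$ given $(A,S)=(a,s)$. It is also the law of $\hat Y_a$ given $S=s$. By overlap, statement 1 is equivalent to

$$(F_{a,s})_\#\nu=(F_{a',s})_\#\nu\qquad\text{for }\mathbb P_A\otimes\mathbb P_A\otimes\mathbb P_S\text{-almost all }(a,a',s). \tag{10}$$

Rigidity turns (10) into $F_{a,s}=F_{a',s}$, which gives statement 3. Statement 3 implies statement 2. Statement 2 implies (10), because $W\supseteq S$. ∎

*Proof of Corollary 3.6.* Each $g(a,s,\cdot)$ is an embedding, so every family of measurable functions $F_{a,s}$ comes from a predictor. If the $F_{a,s}$ are $C^\alpha$, then $f$ can be taken $C^\alpha$ in $x$, by extension through a tubular neighborhood.

The CI predictions are thus exactly the functions of $(S,U)$, which gives the formula for $\mathcal L_{\rm CI}$. For $\alpha>\alpha^*$, Corollary 3.4 identifies the independent $C^\alpha$ predictions with the functions of $(S,U)$ that are $C^\alpha$ in $u$. These are dense in $L^2(S,U)$.

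For $\alpha<\alpha^*$, take an independent predictor of finite risk and apply flexibility to $(F_{a,s})_a$ for each $s$. This gives independent $C^\alpha$ predictors that converge to it in $L^2$. ∎

*Proof of Corollary 3.7.* Let $m_{a,s}$ and $m_s$ be the mean embeddings of the law of $\hat Y$ given $(a,s)$ and given $s$. Then

$$H_f(s)^2=\sum_a\mathbb P(a\mid s)^2\,\|m_{a,s}-m_s\|^2. \tag{11}$$

The Hilbert space of the kernel $e^{-|y-y'|}$ is $H^1(\mathbb R)$, with an equivalent norm. A 1-Lipschitz function on $[-R,R]$ that vanishes at zero extends to an element of this space of norm at most $C_R$. Hence

$$W_1\big((F_{a,s})_\#\nu,(F_{a',s})_\#\nu\big)\le C_R\|m_{a,s}-m_{a',s}\|\le CH_f(s).$$

Applying (1) to the functions divided by $R$ yields

$$\|F_{a,s}-F_{a',s}\|_\infty\le CK\,H_f(s)^\theta. \tag{12}$$

For independent $a,a'\sim\mathbb P_A$, Jensen's inequality gives $\mathrm{VCF}(f)\le\frac12\mathbb E(\hat Y_a-\hat Y_{a'})^2$. By (12), this is at most $CK^2\,\mathbb EH_f(S)^{2\theta}$. Since $2\theta\le1$, a second application of Jensen's inequality finishes the proof. ∎

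*Proof of Theorem 3.8.* Condition on the observed values of $(A,S)$. Within each cell, the noise variables are independent with density $\nu$. The feature map of the kernel $k$ satisfies $\|k(y,\cdot)-k(y',\cdot)\|^2\le2|y-y'|$. By Hoeffding's inequality in Hilbert space (Pinelis, 1994), the centered empirical embedding, multiplied by the square root of the cell size, has sub-Gaussian increments in the metric $\|F-F'\|_\infty^{1/2}$.

By (T1), the entropy in this metric is $O(\eta^{-2d/\alpha})$. Its square root is integrable at zero because $\alpha>d$. Chaining (Dudley, 1967) therefore bounds the error of all empirical embeddings by $O_P(n^{-1/2})$. The cell frequencies converge at the same rate. The squared loss is bounded and Lipschitz in the prediction, so chaining applies to it as well. With (11), we obtain

$$\sup_{f\in\mathcal F}\Big(|\hat{\mathcal L}(f)-\mathcal L(f)|+|\hat H(f)-H(f)|\Big)=O_P(n^{-1/2}).$$

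Every CI predictor has $H(f)=0$. Comparing $\hat f_n$ with these predictors in (2) gives

$$\mathcal L(\hat f_n)+n^{1/4}H(\hat f_n)\le\inf_{f\in\mathcal F,\ f\text{ CI}}\mathcal L(f)+O_P(n^{-1/4}).$$

Both terms on the left are nonnegative. This proves the risk bound, and it shows that $H(\hat f_n)=O_P(n^{-1/4})$. The invariance bound follows from (12). ∎
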